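# Structure Preserving Approximation of Value Functions by Minima of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value functions of optimal control problems are semiconcave, but even for smooth data they need not be minima of finitely many smooth functions. We prove that for data of class $C^s$, a value function of $d$ variables is approximated uniformly with error $O(n^{-s/d})$ by the minimum of $n$ polynomials whose degree depends only on $d$ and $s$. This rate cannot be improved even for value functions of class $C^s$. There is no logarithmic loss, and nothing is assumed about shocks or conjugate points. The approximations keep the semiconcavity constant up to an arbitrarily small amount. In space and time, every active polynomial solves the Hamilton–Jacobi–Bellman equation up to a uniformly small residual, which gives a feedback that is nearly optimal from every initial state. We also show that if the degree is left free, $d+1$ polynomials suffice to approximate any Lipschitz semiconcave function with all active gradients close to reachable gradients, and that $d$ do not.

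## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open, bounded and convex. A function $v\in C(\overline\Omega)$ is called $C$-semiconcave when $v-\frac C2|\cdot|^2$ is concave. This is the natural regularity of value functions in optimal control [5]. Approximations which retain it are useful for the construction of feedback laws [14].

Kunisch and Vásquez-Varas [13] proposed to approximate such functions by a smoothed minimum of $n$ parametrized smooth functions, for instance polynomials. They proved that this parametrization preserves semiconcavity and is universal, and they raised the question of when it can mitigate the curse of dimensionality. Their error bounds, and their results on the residual of the Hamilton–Jacobi–Bellman (HJB) equation, concern targets which already are minima of finitely many smooth functions. Value functions lose this form at conjugate points. The simplest instance is $\min_z(z^4/4-xz)=-\frac34|x|^{4/3}$, and in higher dimensions the singularities can be far more complicated.

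In this paper we determine the rate of this parametrization for value functions with data of class $C^s$, $s\ge3$. By Theorem 4.1, the minimum of $n$ polynomials of a fixed degree achieves the error $n^{-s/d}$ and preserves semiconcavity. Moreover, the 1-jet of each polynomial, wherever it attains the minimum, lies within $O(n^{-(s-1)/d})$ of the manifold of characteristics. Both exponents are optimal even in the absence of singularities (Proposition 4.1). For $C^\infty$ data, every algebraic order is thus attained in every dimension. Theorem 4.2 treats the opposite regime, where $n$ is fixed and the degree grows. It shows that $d+1$ is the least number of functions which can follow the reachable gradients of every semiconcave function uniformly.

Finite minima of quadratic functions are the basis of min-plus methods [7, 11] and of nearly optimal patchy feedbacks [1]. Gaubert, McEneaney and Qu [11] proved that quadratics with a common Hessian cannot do better than $n^{-2/d}$, however smooth the target is. Park and Kim [17] obtained the sharp rate $n^{-1/d}$ in $W^{1,p}$ for the same type of ansatz. Piecewise polynomial approximation of tame functions on polyhedral pieces is studied in [2]. The closest predecessor of our result is the theorem of DeVore and Lucier [8]: in one space dimension, a convex conservation law preserves Besov regularity of arbitrarily high order, and with it the rate of free-knot spline approximation. Theorem 4.1 is a counterpart for $C^s$ data in any dimension. We know of no comparable result on piecewise polynomials for $d\ge2$.

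The proof uses several known ideas. The preparatory representation in Section 2 rests on the parametrization of Minty [16] and is related to Lasry–Lions regularization [15]; see also [3] for generating families built from reachable gradients. The combination of Taylor polynomials with semialgebraic geometry is Yomdin's method [20]. Locating a root of a polynomial from the roots of its derivatives appears in the work of Renegar [18]. The elimination of variables according to the size of the Hessian is in the spirit of Fefferman and Phong [10].

Section 2 contains the parametrization, the hypothesis on $v$, and a representation formula. Section 3 treats minima of polynomial families, for which any algebraic order is possible. The main results are proved in Section 4 and applied to optimal control in Section 5. Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm and the associated operator norms, and $B(x,\rho)$ for closed balls. Inequalities between symmetric matrices refer to quadratic forms. The 1-jet of a function is $j\phi(x)=(x,\phi(x),\nabla\phi(x))$. The letter $K$ denotes constants which may change from line to line. For a polynomial $p$ of bounded degree and a ball $B$ of radius $\rho$, the equivalence of norms gives
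$$\sup_{3B}|\nabla^ip|\le K\rho^{-i}\Big(\frac1{|B|}\int_Bp^2\Big)^{1/2}\le K\rho^{-i}\sup_B|p|,\qquad i\ge0, \tag{1.1}$$
where $K$ depends only on the degree and the dimension.

## 2 Parametrization and representation

Given $\phi_1,\dots,\phi_n$, we say that $\phi_i$ is *active* at $x$ if $\phi_i(x)=\min_k\phi_k(x)$. The smoothed minimum of [13] is defined by
$$\psi_{1,\varepsilon}(a)=a_1,\qquad \psi_{i+1,\varepsilon}(a)=a_{i+1}-g_\varepsilon\big(a_{i+1}-\psi_{i,\varepsilon}(a)\big),$$
where we take for $g_\varepsilon$ the Moreau envelope of the positive part. By [13, Proposition 2.2], $\psi_{n,\varepsilon}$ is concave and of class $C^{1,1}$, its gradient is a probability vector, and it differs from the minimum by at most $(n-1)\varepsilon$.

To preserve semiconcavity, it is enough to bound the Hessians from above on the active sets.

**Lemma 2.1.** *Let $\phi_1,\dots,\phi_n\in C^2(\overline\Omega)$ satisfy $\nabla^2\phi_i(x)<AI$ whenever $\phi_i$ is active at $x\in\overline\Omega$. Then $\min_i\phi_i$ is $A$-semiconcave, and so is $\psi_{n,\varepsilon}(\phi_1,\dots,\phi_n)$ for all small $\varepsilon>0$.*

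*Proof.* Suppose that a continuous function $u$ is touched from above at each $x$ by a $C^2$ function with Hessian less than $AI$ at $x$. Then $u$ is $A$-semiconcave. Otherwise, on some segment, $u-\frac A2|\cdot|^2$ minus its chord would have an interior minimum, and the same would hold with $u$ replaced by the touching function. This proves the first claim.

Since $g_\varepsilon'=0$ on $(-\infty,0]$ and $g_\varepsilon'=1$ on $[\varepsilon,\infty)$, each step of the recursion gives positive weight only to arguments which exceed its output by at most $\varepsilon$. Hence $\partial_i\psi_{n,\varepsilon}(a)>0$ implies $a_i\le\min_ka_k+2n\varepsilon$. By compactness, for small $\varepsilon$ only functions with $\nabla^2\phi_i(x)<AI$ receive positive weight at $x$. Replacing the concave function $\psi_{n,\varepsilon}$ by its tangent plane gives the required touching function. ∎

For $v$ Lipschitz on $\overline\Omega$, let $\Gamma$ be the closure of the set of jets $jv(x)$ at points of differentiability. It is compact, it projects onto $\overline\Omega$, and its last components are the reachable gradients of $v$. For $\alpha=(y,r,p)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ put
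$$q^A_\alpha(x)=r+p\cdot(x-y)+\tfrac A2|x-y|^2 .$$
If $v$ is $C$-semiconcave, then $v\le q^C_\alpha$ on $\overline\Omega$ for all $\alpha\in\Gamma$.

**Hypothesis 2.1.** *The function $v$ is Lipschitz and $C$-semiconcave on $\overline\Omega$, and $s\ge3$ is an integer. There exist a $d$-dimensional embedded $C^{s-1}$ submanifold $\Lambda\subset\mathbb R^{2d+1}$ without boundary and a constant $C_1$ such that $\Gamma\subset\Lambda$, $dr=p\cdot dy$ on $\Lambda$, and $v\le q^{C_1}_\alpha$ on $\overline\Omega$ for all $\alpha\in\Lambda$.*

In optimal control, $\Lambda$ is formed by the states, costs and costates of the extremals. We verify the hypothesis for that case in Section 5. No condition is placed on the projection $(y,r,p)\mapsto y$ of $\Lambda$, whose critical points are the conjugate points.

**Proposition 2.1.** *Let Hypothesis 2.1 hold and let $A>C$. There exist $F\in C^s(\mathbb R^d)$, with $\nabla^2F$ and $\nabla^sF$ bounded, and a compact set $\mathcal Z$, on which $\nabla^2F\ge0$, such that*
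$$v(x)-\tfrac A2|x|^2=\min_{z\in\mathbb R^d}\big(F(z)-x\cdot z\big)=\min_{z\in\mathcal Z}\big(F(z)-x\cdot z\big),\qquad x\in\overline\Omega. \tag{2.1}$$
*Further, the map*
$$z\mapsto\big(y,\ F(z)-y\cdot z+\tfrac A2|y|^2,\ Ay-z\big),\qquad y=\nabla F(z), \tag{2.2}$$
*sends $\mathcal Z$ onto $\Gamma$ and a neighborhood of $\mathcal Z$ into $\Lambda$.*

*Proof.* Any two points of $\Gamma$ satisfy $(p-p')\cdot(y-y')\le C|y-y'|^2$. We claim that the tangent vectors of $\Lambda$ at points of $\Gamma$ satisfy
$$\dot p\cdot\dot y\le C|\dot y|^2. \tag{2.3}$$
The regular points of the projection of $\Lambda$ are covered by the jet graphs of countably many $C^2$ functions $\phi_k$. By Sard's theorem, almost every $x\in\Omega$ belongs to one of the sets $\{jv=j\phi_k\}$ and is a density point of it. At such a point the two-point inequality gives $\nabla^2\phi_k(x)\le CI$, which is (2.3). The gradient of a semiconcave function is continuous relative to its domain, so these jets are dense in $\Gamma$. The claim follows by continuity.

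Consider the map $\alpha\mapsto z=Ay-p$ on $\Lambda$. It is injective on $\Gamma$, and (2.3) gives $|\dot y|\le|\dot z|/(A-C)$ there. Hence it is a $C^{s-1}$ diffeomorphism from a neighborhood of $\Gamma$ onto an open set. Let $\mathcal Z$ be the image of $\Gamma$, and set $F_A(z)=r-p\cdot y+\frac A2|y|^2$. From $dr=p\cdot dy$ we get $\nabla F_A=y$. Thus $F_A\in C^s$, the inverse map is (2.2), $|\nabla^2F_A|\le1/(A-C)$ on $\mathcal Z$, and
$$q_\alpha^A(x)=\tfrac A2|x|^2+F_A(z)-x\cdot z. \tag{2.4}$$

Next we show that $v\le q_\alpha^A$ for all $\alpha\in\Lambda$ near a given $\alpha_0=(y_0,r_0,p_0)\in\Gamma$. Fix $A_1>\max\{A,C_1\}$, and use the chart $z=A_1y-p$ and the function $F_{A_1}$. Near the image of $\alpha_0$ we have $|\nabla^2F_{A_1}|\le1/(A_1-A)$. Let $\alpha$ be near $\alpha_0$ and $|x-y_0|\le\delta$ with $\delta$ small. Let $\alpha'\in\Lambda$ have the coordinate $z+(A_1-A)(x-y)$. By (2.4) and Taylor's formula,
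$$v(x)\le q^{A_1}_{\alpha'}(x)\le q^{A_1}_\alpha(x)-\tfrac{A_1-A}2|x-y|^2=q^A_\alpha(x).$$
For $|x-y_0|\ge\delta$ we have $q^A_{\alpha_0}(x)\ge v(x)+\frac{A-C}2\delta^2$, and the inequality follows by continuity in $\alpha$.

Finally set $F=\chi F_A+(1-\chi)K(1+|z|^2)$. Here $K$ is large, and $\chi$ is a cutoff function which equals one near $\mathcal Z$ and is supported in a small neighborhood of it. Then $F(z)-x\cdot z\ge v(x)-\frac A2|x|^2$ for all $z$ and all $x\in\overline\Omega$, with equality when $z\in\mathcal Z$ and $x=\nabla F(z)$. This gives (2.1), and also $\nabla^2F\ge0$ on $\mathcal Z$. ∎

## 3 Polynomial families and active sets

In this section we approximate $\inf_w\Psi(y,w)$ for a polynomial $\Psi$, with control of two derivatives on the active sets. We use the following standard facts [4, 9].

- A semialgebraic set is a finite union of points and cells $\gamma(U)$. Here $U\subset\mathbb R^j$ is open, $\gamma$ is continuous, both are semialgebraic, and $\pi\circ\gamma=\mathrm{id}$ for a coordinate projection $\pi$. The frontier $\overline S\setminus S$ of a nonempty semialgebraic set has smaller dimension than $S$.
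- Semialgebraic set-valued maps have semialgebraic selections. A semialgebraic function on an open set satisfies a nontrivial polynomial equation and is smooth outside a nowhere dense semialgebraic set.
- If $\varphi_1,\varphi_2$ are continuous and semialgebraic on a compact set and $\{\varphi_1=0\}\subset\{\varphi_2=0\}$, then $|\varphi_2|^N\le K|\varphi_1|$ for some $N$ and $K$ (Łojasiewicz inequality).

For $U$ bounded, open and semialgebraic, an *exceptional set* is a compact, nowhere dense, semialgebraic set $\Sigma\supset\partial U$. We write $U_\tau=\{t\in U:\operatorname{dist}(t,\Sigma)\ge\tau\}$. A continuous semialgebraic function on $U\setminus\Sigma$ is bounded by $\tau^{-\nu}$ on $U_{\tau/2}$ for some $\nu$ and all small $\tau$, because its supremum there is a semialgebraic function of $\tau$.

**Lemma 3.1.** *Let $\sigma:U\to\mathbb R$ be semialgebraic. There exist an exceptional set and $N_0\ge2$ with the following property. For all $M\ge1$ and $\eta\in(0,1]$ there is $m$ such that, for each small $\tau$, some list of at most $\tau^{-\eta}$ polynomials of degree at most $m$ contains, for every $t_0\in U_\tau$, a polynomial $p$ with*
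$$|p-\sigma|\le\tau^M\quad\text{on }B(t_0,\tau^{N_0}).$$

*Proof.* The property persists when $\Sigma$ and $N_0$ are enlarged. We may also split $U$, up to a nowhere dense set, into finitely many open semialgebraic pieces and treat them separately. Let $Q\ne0$ be a polynomial with $Q(t,\sigma(t))=0$. We argue by induction on its degree $l$ in the last variable $w$, and we may assume that its leading coefficient does not vanish on $U$. Put $b(t)=Q_w(t,\sigma(t))$.

Let $l\ge2$. Then $Q_wQ_{ww}$ has odd degree in $w$. Let $\vartheta(t)$ be its real root nearest to $\sigma(t)$, the smaller one in case of a tie. After splitting $U$, the function $\vartheta$ is a root of one fixed factor, so the lemma holds for $\vartheta$. We may also assume that $u=\sigma-\vartheta$ vanishes identically or nowhere, and only the second case needs proof.

On the interval $|w-\sigma|<|u|$ the function $Q_w$ is monotone and has no zero. Hence $b\neq0$, and $|Q_w|\le|b|$ on one half of the interval. By (1.1),
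$$|Q_{ww}(t,w)|\le K|b|/|u|\quad\text{for }|w-\sigma|\le|u|. \tag{3.1}$$

Choose $\Sigma$ and $\nu$ so that $u^{\pm1}$, $b^{\pm1}$, $\nabla u$ and $\nabla b$ are bounded by $\tau^{-\nu}$ on $U_{\tau/2}$. Take $N_0\ge2\nu+2$ and $\delta=\tau^{\eta/8}$. For $t_0\in U_\tau$ there are numbers $c_1,c_2$ of the form $\pm(1+\delta)^i$, with $i\in\mathbb Z$ and $|i|\le K\delta^{-1}\log(1/\tau)$, such that
$$|c_1/u-1|\le2\delta,\qquad|b/c_2-1|\le2\delta\qquad\text{on }B(t_0,\tau^{N_0}).$$
From a list of size $\tau^{-\eta/2}$ take $p_\vartheta$ with $|p_\vartheta-\vartheta|\le\tau^{\nu+1}$ on this ball. Define polynomials by
$$p_0=p_\vartheta+c_1,\qquad p_{i+1}(t)=p_i(t)-Q(t,p_i(t))/c_2 .$$
Then $|p_0-\sigma|\le3\delta|u|$. By (3.1), $|1-Q_w/c_2|\le K\delta$ whenever $|w-\sigma|\le3\delta|u|$. Therefore $|p_i-\sigma|\le(K\delta)^i\tau^{-\nu}$, which is at most $\tau^M$ after a number of steps independent of $\tau$. For small $\tau$ there are at most $\tau^{-\eta}$ triples $(p_\vartheta,c_1,c_2)$.

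If $l=1$, the same iteration contracts on all of $\mathbb R$. Since $|\sigma|\le\tau^{-\nu}$ for suitable $\Sigma$ and $\nu$, we can start from $p_0=0$. ∎

**Proposition 3.1.** *Given $D,k,m_0\in\mathbb N$ and $r,\kappa_0,\eta>0$, there exist $m$ and $K$ with the following property. Let $\Psi$ be a polynomial on $\mathbb R^D\times\mathbb R^k$ of degree at most $m_0$ with coefficients bounded by $r$. Put $g(y)=\inf_w\Psi(y,w)\in[-\infty,\infty)$. Let $Y$ be the set of $y\in B(0,r)$ for which the infimum is attained in $B(0,r)$. Then for each $\kappa\in(0,1]$ there is a family of at most $K\kappa^{-\eta}$ polynomials $P$ of degree at most $m$ such that:*

1. *for every $y\in Y$, some $P$ satisfies $P(y)\le g(y)$;*
2. *whenever $y\in\mathbb R^D$ and $P(y)\le g(y)$, there is $w\in\mathbb R^k$ with*
$$\Psi(y,w)\le P(y)+\kappa,\qquad|\nabla P(y)-\Psi_y(y,w)|\le\kappa,\qquad\nabla^2P(y)\le\Psi_{yy}(y,w)+\kappa_0I .$$

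*Proof.* It suffices to treat one fixed $\Psi$. Indeed, we may regard the coefficients as additional components of $y$, enlarge $r$, and afterwards restrict the polynomials to a slice.

The set $Y$ is compact and semialgebraic, and $g$ is Lipschitz on $Y$. Call a polynomial *admissible* if it has property 2. We prove the following for compact semialgebraic $S\subset Y$ by induction on $\dim S$:

> For every $\eta>0$ there are $m$ and $N_S$ such that, for small $\kappa$, there are at most $\kappa^{-\eta}$ admissible polynomials of degree at most $m$ whose minimum is at most $g$ on $\{y\in Y:\operatorname{dist}(y,S)\le\kappa^{N_S}\}$.

The case $S=Y$ gives the proposition for small $\kappa$, and hence for all $\kappa$. If $S$ is finite, take $N_S=2$ and the polynomials $\Psi(\cdot,w)-\kappa$, with one minimizer $w$ for each point. Now let $\dim S\ge1$ and decompose $S$ into points and cells.

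*Step 1: extension of a minimizer off a cell.* On a cell $\gamma(U)$, select semialgebraically a minimizer $w(t)\in B(0,r)$ of $\Psi(\gamma(t),\cdot)$. Outside an exceptional set $\Sigma$, both $\gamma$ and $w$ are smooth. At $(\gamma(t),w(t))$ we then have
$$\Psi_w=0,\qquad\Psi_{ww}\ge0,\qquad\Psi_{wy}\gamma'+\Psi_{ww}w'=0. \tag{3.2}$$
For $u\in\mathbb R^D$, let $\Pi u$ be the minimizer of the strictly convex quadratic function
$$J_u(a)=2u\cdot\Psi_{yw}w'a+w'a\cdot\Psi_{ww}w'a+\tfrac{\kappa_0}4|u-\gamma'a|^2,\qquad a\in\mathbb R^j .$$
The map $\Pi$ is linear, and (3.2) gives $\Pi\gamma'=I$. Set
$$\omega(y)=w(t)+w'(t)\Pi(t)\big(y-\gamma(t)\big),\qquad t=\pi y .$$
At $y=\gamma(t)$ we have $\omega=w$ and $D\omega=w'\Pi$.

For a smooth map $p$ with values in $\mathbb R^k$ define
$$\Psi^p=\Psi(\cdot,p(\cdot)),\qquad e^p=\nabla\Psi^p-\Psi_y(\cdot,p),\qquad H^p=\Psi_{yy}(\cdot,p)+\tfrac{\kappa_0}2I-\nabla^2\Psi^p .$$
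Since $\Psi_w=0$, on the cell we have $u\cdot(\nabla^2\Psi^\omega-\Psi_{yy})u\le J_u(\Pi u)\le J_u(0)=\frac{\kappa_0}4|u|^2$. Thus
$$\Psi^\omega=g,\qquad e^\omega=0,\qquad H^\omega\ge\tfrac{\kappa_0}4I\qquad\text{on }\gamma(U\setminus\Sigma). \tag{3.3}$$
The map $\omega$ has the form $a_0(t)+a_1(t)y$ with semialgebraic coefficients. We enlarge $\Sigma$ so that Lemma 3.1 applies to all their entries.

*Step 2: reduction to the interior of the cells.* Let $S'$ be the closure of the union of the points of the decomposition and the frontiers of all sets $\gamma(U\setminus\Sigma)$. Then $\dim S'<\dim S$, and each point of $S\setminus S'$ lies in some $\gamma(U\setminus\Sigma)$. Apply the induction hypothesis to $S'$ with $\eta/2$.

On the closure of $\gamma(U\setminus\Sigma)$, the function $\operatorname{dist}(\pi y,\Sigma)$ vanishes only in $S'$. By the Łojasiewicz inequality there is $N_1\ge1$ such that, with $\tau=\kappa^{N_1}$, every point of $S$ at distance at least $\frac12\kappa^{N_{S'}}$ from $S'$ lies in some $\gamma(U_\tau)$. It remains to cover, for each cell, a neighborhood of $\gamma(U_\tau)$ in $Y$ whose width is a power of $\kappa$.

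*Step 3: polynomial substitutes for $\omega$.* Let $\rho=\tau^N$, with $N\ge N_0$ to be fixed. Lemma 3.1 yields a list of at most $\kappa^{-\eta/2}$ polynomial maps of bounded degree which contains, for each $y_0\in\gamma(U_\tau)$, a map $p$ with $|p-\omega|\le\rho^4$ on $B(y_0,\rho)$. From now on $K$ may depend on this degree, whereas the exponents $\nu\le\nu'$ depend neither on it nor on $N$.

On $B(y_0,\rho)$ the derivatives of $\omega$ up to order four are bounded by $\tau^{-\nu}$. Apply (1.1) to the difference between $p$ and the cubic Taylor polynomial of $\omega$ at $y_0$. It follows that the 2-jet of $p$ at any point of the ball is within $K\tau^{-\nu}\rho$ of the 2-jet of $\omega$ at $y_0$.

Let $r_1,\dots,r_D$ be the leading principal minors of $H^p$. These and $e^p$ are fixed polynomials in $y$ and the 2-jet of $p$. On the ball they therefore differ by at most $K\tau^{-\nu'}\rho$ from the corresponding values for $\omega$ at $y_0$, which are bounded by $\tau^{-\nu'}$. Fix $N\ge\nu'+2$ and put $r_0=1-4|e^p|^2/\kappa^2$. By (3.3),
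$$K^{-1}\le r_i(y_0)\le K\tau^{-\nu'},\qquad|r_i/r_i(y_0)-1|\le K\kappa\quad\text{on }B(y_0,\rho),\qquad 0\le i\le D. \tag{3.4}$$

*Step 4: penalization.* Let $\delta>0$ be a small constant. For $p$ in the list and $c_0,\dots,c_D>0$ define the polynomials
$$q(y)=\frac1{\delta\,|B(y,\rho)|}\sum_{i=0}^D\int_{B(y,\rho)}\Big(\frac{r_i}{c_i}-1\Big)^2,\qquad P=\Psi^p+\rho^3(q-1).$$
At every point where $q(y)\le1$, inequality (1.1) gives
$$|r_i(y)/c_i-1|\le K\sqrt\delta<1,\qquad|\nabla q(y)|\le K/\rho,\qquad|\nabla^2q(y)|\le K/\rho^2. \tag{3.5}$$
Suppose that $P(y)\le g(y)$. Since $\Psi^p\ge g$ everywhere, we have $q(y)\le1$, so all $r_i(y)$ are positive. Hence $|e^p(y)|<\kappa/2$ and, by Sylvester's criterion, $H^p(y)>0$. Together with (3.5), this shows that $P$ is admissible for small $\kappa$, with $w=p(y)$.

*Step 5: covering.* Given $y_0\in\gamma(U_\tau)$, take $p$ from Step 3. By (3.4) we can choose integer powers $c_i$ of $1+\delta$ with $|r_i/c_i-1|\le2\delta$ on $B(y_0,\rho)$. There are at most $(K\log(1/\kappa))^{D+1}$ such choices in total. Then $q(y_0)\le4(D+1)\delta\le\frac12$, and
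$$P(y_0)\le g(y_0)+K\rho^4-\tfrac12\rho^3 .$$
By (3.5), $q\le1$ and $|\nabla P|\le K$ on $B(y_0,\rho^4)$. Hence $P\le g$ on $Y\cap B(y_0,\rho^4)$. Together with the family for $S'$, we have used at most $\kappa^{-\eta}$ polynomials when $\kappa$ is small. This completes the induction. ∎

## 4 Approximation

We shall replace $F$ in (2.1) by its Taylor polynomials on $O(h^{-d})$ balls of radius $h$. A direct use of Proposition 3.1 would cost a factor $h^{-\eta}$ on every ball. To avoid this loss, we attach to each ball a degeneracy index $R$. We show that large indices are rare and that the cost of a ball is a small power of $R$ alone.

Until Theorem 4.1 we work in rescaled variables. We assume that $N\ge1$, that $\mathcal Z\subset B(0,N)$ is compact, and that
$$F\in C^s(\mathbb R^d),\qquad|\nabla^sF|\le1,\qquad|\nabla^2F|\le N^s,\qquad\nabla^2F\ge0\ \text{ on }\mathcal Z. \tag{4.1}$$
Let $f(x)=\inf_z(F(z)-x\cdot z)$, and let $\mathcal X$ be the set of $x$ for which the infimum is attained in $\mathcal Z$. Put $\theta=1/(2s)$. In Sections 4.1 and 4.2, all constants and all bounds on degrees depend only on $d$ and $s$. The number $R_0=R_0(d,s)$ is a sufficiently large power of two.

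### 4.1 The degeneracy index

Let $\sigma_1(z)\ge\dots\ge\sigma_d(z)$ be the singular values of $\nabla^2F(z)$. Call $z_0$ *$\lambda$-bad* if there exist $k$ and $z\in B(z_0,\lambda^\theta)$ with $\sigma_k(z_0)\le\lambda$ and $\sigma_k(z)>4\lambda$. No point is $\lambda$-bad for $\lambda\ge N^s$. Let $R(z_0)$ be the least power of two $R\ge R_0$ such that $z_0$ is not $\lambda$-bad for any power of two $\lambda\ge R$.

**Lemma 4.1.** *If $\mathcal N\subset B(0,N)$ is 1-separated, then $\sum_{z_0\in\mathcal N}R(z_0)^{\theta/2}\le KN^d$.*

*Proof.* A point of index $R>R_0$ is $R/2$-bad. Hence it suffices to show that, for $R_0\le\lambda\le N^s$, the set $\mathcal N$ contains at most $KN^d\lambda^{-\theta}$ points which are $\lambda$-bad.

Cover $B(0,N)$ by $K(N/\varrho)^d$ balls $B$ of radius $\varrho=\lambda^{2\theta}\le N$. Let $T$ be the Taylor polynomial of $F$ of degree $s-1$ at the center of $B$. On $2B$ we have $|\nabla^2F-\nabla^2T|\le(2\varrho)^{s-2}\le\lambda$. Choose $\mu\in(2\lambda,3\lambda)$ such that the polynomial $\det((\nabla^2T)^2-\mu^2I)$ is not identically zero.

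If $z_0\in B$ is $\lambda$-bad, a singular value of $\nabla^2T$ crosses $\mu$ between $z_0$ and $z$. So $z_0$ is within $\lambda^\theta$ of a zero of this polynomial in $2B$. By Wongkew's theorem [19], for a nonzero polynomial of bounded degree, the $t$-neighborhood of its zero set in $2B$ has volume at most $Kt\varrho^{d-1}$ when $t\le2\varrho$. Thus $B$ contains at most $K\lambda^\theta\varrho^{d-1}=K\lambda^{-\theta}\varrho^d$ bad points of $\mathcal N$. ∎

### 4.2 Local approximation

Fix $z_0\in\mathcal Z$ and write $R=R(z_0)$. The assertions of Lemma 4.4 below are invariant under rigid motions in $z$ and under subtracting an affine function from $F$, with the corresponding changes of $x$ and $f$. We may therefore assume that $z_0=0$, $F(0)=0$, $\nabla F(0)=0$, and $\nabla^2F(0)=\operatorname{diag}(\sigma_k(0))$.

Let $T$ be the Taylor polynomial of $F$ of degree $s-1$ at $0$, and set
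$$T^+=T+1+2|z|^{2s},\qquad G=T^++\tfrac R2|z|^2,\qquad X=\nabla G,\qquad M=\nabla^2G .$$
From $|F-T|\le|z|^s$ we obtain
$$T^+\ge F+|z|^{2s}\ \text{ on }\mathbb R^d,\qquad T^+\le F+4\ \text{ on }B(0,1). \tag{4.2}$$
Moreover $M(0)=\operatorname{diag}(\lambda_k)$ with $\lambda_k=\sigma_k(0)+R$. Let $Q=[-30,30]^d$.

**Lemma 4.2.** *The following hold.*

1. *On $Q$, every $k\times k$ minor of $M$ differs from its value at $0$ by at most $K\lambda_k^{-\theta}\lambda_1\cdots\lambda_k$.*
2. *On $Q$ we have $M\ge\frac R2I$ and*
$$|(\partial_uM)u'|\le\frac{|Mu|\,|Mu'|}{100R}\qquad\text{for all }u,u'\in\mathbb R^d. \tag{4.3}$$
3. *If $|\xi|\le10$ and $|e|\le3R$, then $X(\xi)+e=X(\xi')$ with $|\xi'-\xi|\le2|e|/R$. Further, $|M(\xi')u|\le2|M(\xi)u|$ for all $u$ and $M(\xi)^{-1}\le2M(\xi')^{-1}$, and the same holds with $\xi$ and $\xi'$ exchanged.*
4. *If $|\xi|\le20$, $|\nabla\chi(\xi)|\le1$ and $\nabla^2\chi(\xi)\le\frac R{100}I$, then $\nabla^2(\chi\circ X^{-1})\le\frac1{10}M(\xi)^{-1}$ at $X(\xi)$. Here $X^{-1}$ is the inverse of $X|_Q$.*

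*Proof.* 1. Apply the definition of $R$ with a power of two in $[\lambda_k,2\lambda_k)$. It gives $\sigma_k\le8\lambda_k$ on $B(0,\lambda_k^\theta)$. On this ball $|M-\nabla^2F|\le K\lambda_k$, so the $k$-th singular value of $M$ is at most $K\lambda_k$. The balls shrink as $k$ increases, so every $k\times k$ minor is bounded by $K\lambda_1\cdots\lambda_k$ on $B(0,\lambda_k^\theta)\supset Q$. Now use (1.1).

2\. By part 1 the leading principal minors are positive on $Q$, so $M>0$. Cramer's rule, part 1 and (1.1) give $|\nabla(M^{-1})|\le KR^{-1-\theta}$ on $Q$. Since $|M(0)^{-1}|\le1/R$, we get $|M^{-1}|\le2/R$. By the symmetry of $\nabla^3G$,
$$a\cdot(\partial_uM)u'=u\cdot(\partial_aM)u'=-Mu\cdot\partial_a(M^{-1})\,Mu'$$
for all $a$. This proves (4.3).

3\. Solve $\dot z=M(z)^{-1}e$, $z(0)=\xi$, and set $\xi'=z(1)$. By (4.3), the logarithmic derivative of $|M(z(t))u|$ is at most $3/100$ in modulus. This gives the first comparison. It also bounds the spectral radius of $M(\xi')M(\xi)^{-1}$ by $2$, which is the second.

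4\. With $u=M^{-1}\nabla\chi$, the Hessian in question equals $M^{-1}(\nabla^2\chi-\partial_uM)M^{-1}$. By (4.3), $|(\partial_uM)M^{-1}|\le1/100$, and hence $-\partial_uM\le M/100$. Moreover $\nabla^2\chi\le M/50$. ∎

The eigenvalues $\lambda_k$ may differ by factors which are not bounded in terms of $R$. Nevertheless, $X$ has an approximate inverse of bounded degree.

**Lemma 4.3.** *There is a polynomial map $Z:\mathbb R^d\to\mathbb R^d$ of bounded degree such that, with $E(x)=x-X(Z(x))$,*
$$|E(X(\xi))|\le K/R,\qquad|Z(X(\xi))-\xi|\le K/R^2\qquad\text{for }|\xi|\le20 .$$

*Proof.* We define polynomial maps $Z_k(x,z'')$, $z''\in\mathbb R^{d-k}$, by nested iterations. Let $Z_0(x,z)=z$. Given $Z_{k-1}$, set
$$t_0=0,\qquad t_{i+1}=t_i-\lambda_k^{-1}\big[X_k(Z_{k-1}(x,t_i,z''))-x_k\big],\qquad Z_k(x,z'')=Z_{k-1}(x,t_{4s},z'').$$
Put $Z=Z_d$.

Fix $|\xi|\le20$ and $x=X(\xi)$. For $z''\in[-30,30]^{d-k}$, let $\gamma_k(z'')$ minimize $G(z)-x\cdot z$ among the points of $Q$ whose last $d-k$ coordinates are $z''$. The minimizer is unique and continuous in $z''$. It equals $\xi$ when $z''=(\xi_{k+1},\dots,\xi_d)$.

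As long as the first $k$ coordinates of $\gamma_k$ lie in $(-30,30)$, they solve $X_i=x_i$ for $i\le k$. Their derivatives with respect to $z''$ are then, up to sign, quotients of a nonprincipal $k\times k$ minor of $M$ by the leading one. By Lemma 4.2 these are $O(R^{-\theta})$. So these coordinates stay within distance $1$ of $\xi_1,\dots,\xi_k$, and the equations hold for all $z''$.

We show by induction that, for $z''\in[-30,30]^{d-k}$,
$$Z_k(x,z'')\in Q,\qquad|X(Z_k(x,z''))-X(\gamma_k(z''))|\le K/\lambda_k. \tag{4.4}$$
For $k=0$ the difference is zero. Let $k\ge1$, and write $\gamma_k(z'')=\gamma_{k-1}(t^*,z'')$, where $|t^*|\le21$. The nonzero components of $\frac d{dt}X(\gamma_{k-1}(t,z''))$ are entries of a Schur complement, that is, $k\times k$ minors of $M$ divided by the leading minor of order $k-1$. Hence they are $O(\lambda_k)$, and the $k$-th one equals $\lambda_k(1+O(\lambda_k^{-\theta}))$. With the induction hypothesis this gives
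$$|t_{i+1}-t^*|\le K\lambda_k^{-\theta}|t_i-t^*|+K\lambda_k^{-2}.$$
So all $t_i$ lie in $[-30,30]$, and $|t_{4s}-t^*|\le K\lambda_k^{-2}$. This yields (4.4).

The case $k=d$ is the first assertion of the lemma. The second follows from $M\ge\frac R2I$. ∎

**Lemma 4.4.** *There exist a function $f_{z_0}\ge f$ and a family of at most $KR^{\theta/2}$ polynomials $\mathcal P$ of bounded degree such that the following hold for $x\in\mathcal X$.*

1. *If the infimum defining $f(x)$ is attained in $B(z_0,1)$, then $f_{z_0}(x)\le f(x)+5$.*
2. *If $f_{z_0}(x)\le f(x)+5$, then $\mathcal P(x)\le f_{z_0}(x)$ for some $\mathcal P$.*
3. *If $\mathcal P(x)\le\min\{f_{z_0}(x),f(x)+5\}$, then, with $z=-\nabla\mathcal P(x)$,*
$$\begin{gathered}\mathcal P(x)\ge f(x)-1,\qquad\nabla^2\mathcal P(x)<0,\qquad|z-z_0|\le4,\\ |\nabla F(z)-x|\le K,\qquad F(z)-x\cdot z\le f(x)+K.\end{gathered} \tag{4.5}$$

*Proof. Step 1: a polynomial family.* Define
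$$a(x)=G(Z(x))-x\cdot Z(x)+|E(x)|^2,\qquad\Phi(x,w)=a(x+Rw)+\tfrac R2|w|^2,$$
and let $f_{z_0}=\inf_w\Phi(\cdot,w)$. For $x=X(\xi)$ with $|\xi|\le20$, write
$$a(x)=G(\xi)-x\cdot\xi+\varphi(\xi). \tag{4.6}$$
Then $\varphi$ is a polynomial of bounded degree. By convexity of $G$ on $Q$ and Lemma 4.3,
$$0\le\varphi\le|E|\,|Z-\xi|+|E|^2\le K/R^2 .$$
By (1.1), $\varphi$ and its first two derivatives are bounded by $\frac12$ on $B(0,20)$. Differentiating (4.6) and using part 4 of Lemma 4.2, we find
$$\nabla a(x)=-\xi+M(\xi)^{-1}\nabla\varphi(\xi),\qquad\nabla^2a(x)\le-\tfrac9{10}M(\xi)^{-1}. \tag{4.7}$$

Suppose that $f(x)$ is attained at $z^*\in B(0,1)$, so that $x=\nabla F(z^*)$. Define $w$ by $x+Rw=X(z^*)$. Then $|w-z^*|\le K/R$, and (4.6) and (4.2) give
$$\Phi(x,w)=T^+(z^*)-x\cdot z^*+\tfrac R2|z^*-w|^2+\varphi(z^*)\le f(x)+5 .$$
This proves part 1.

For arbitrary $x$ and $w$, put $\zeta=Z(x+Rw)$. By (4.2),
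$$\Phi(x,w)\ge f(x)+|\zeta|^{2s}+\tfrac R2|\zeta-w|^2+|E(x+Rw)|^2 .$$
Hence $f_{z_0}\ge f$. If $\Phi(x,w)\le f(x)+6$, then $|\zeta|\le2$, $|w|\le3$ and $|E(x+Rw)|\le3$. Two applications of part 3 of Lemma 4.2 now give
$$\Phi(x,w)\le f(x)+6\ \Longrightarrow\ |w|\le3,\quad x+Rw=X(\xi'),\ |\xi'|\le3,\quad x=X(\xi),\ |\xi|\le9. \tag{4.8}$$

*Step 2: the polynomials.* Put $y(x)=(Z(x),E(x))\in\mathbb R^{2d}$ and
$$\Psi(z,e,w)=R^{-1}\big[\Phi(X(z)+e,w)-a(X(z)+e)\big].$$
Since $x=X(Z(x))+E(x)$, we have identically
$$\Phi(x,w)=a(x)+R\,\Psi(y(x),w).$$
If $|z|,|e|,|w|\le1$, the segment from $X(z)+e$ to $X(z)+e+Rw$ lies in $X(B(0,4))$. There $|\nabla a|\le5$ by (4.7), so $|\Psi|\le6$. Thus the degree and the coefficients of $\Psi$ are bounded in terms of $d$ and $s$ only.

Apply Proposition 3.1 to $\Psi$ with a constant $r\ge10$, with $\eta=\theta/4$, and with $\kappa=\kappa_0R^{-2}$. The constant $\kappa_0=\kappa_0(d,s)\le1$ is fixed in Step 3. For each of the at most $KR^{\theta/2}$ resulting polynomials $P$, set
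$$\mathcal P(x)=a(x)+R\,P(y(x)).$$
If $f_{z_0}(x)\le f(x)+5$, then (4.8) and Lemma 4.3 show that $|y(x)|\le10$ and that $\Psi(y(x),\cdot)$ attains its infimum in $B(0,3)$. So $y(x)\in Y$, and part 2 follows.

*Step 3: the Hessian.* Let $\mathcal P(x)\le\min\{f_{z_0}(x),f(x)+5\}$. Let $w$ be given by property 2 of Proposition 3.1 at $y(x)$. Then $\Phi(x,w)\le\mathcal P(x)+R\kappa$. Hence $\mathcal P(x)\ge f(x)-1$, and (4.8) provides $\xi$ and $\xi'$. Near $x$ we have
$$\mathcal P=\Phi(\cdot,w)+\chi\circ X^{-1},\qquad\chi=R\,\big(P-\Psi(\cdot,w)\big)\circ y\circ X .$$
By Lemma 4.3 and (1.1), the first two derivatives of $y\circ X$ are bounded on $B(0,20)$. Therefore $|\nabla\chi(\xi)|\le KR\kappa$ and $\nabla^2\chi(\xi)\le KR\kappa_0I$, with $K$ independent of $\kappa_0$. We fix $\kappa_0$ so that part 4 of Lemma 4.2 applies to $\chi$. With (4.7) and part 3 of that lemma,
$$\nabla^2\mathcal P(x)\le-\tfrac9{10}M(\xi')^{-1}+\tfrac1{10}M(\xi)^{-1}\le-\tfrac7{10}M(\xi')^{-1}<0 .$$

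*Step 4: the gradient.* We have $z=-\nabla\mathcal P(x)=\xi'+u$, where
$$u=-M(\xi')^{-1}\nabla\varphi(\xi')-M(\xi)^{-1}\nabla\chi(\xi).$$
Thus $|M(\xi')u|\le3$, $|u|\le6/R$ and $|z|\le4$. Put $z_t=\xi'+tu$ for $t\in[0,1]$. By (4.3), $|M(z_t)u|$ remains below $4$. Hence $|X(z_t)-x-Rw|\le4$.

The point $w$ minimizes $\Psi(y(x),\cdot)$ up to $\kappa$, and $\Psi_{ww}$ is bounded for $|y|\le10$, $|w|\le4$. So $|\Psi_w|\le K\sqrt\kappa\le K/R$. By (4.7), $\Psi_w=w-\xi'+M(\xi')^{-1}\nabla\varphi(\xi')$, and therefore $|w-z_t|\le K/R$. Consequently
$$|\nabla T^+(z_t)-x|\le|X(z_t)-x-Rw|+R|w-z_t|\le K .$$
For $t=1$ this gives $|\nabla F(z)-x|\le K$. Finally, (4.6) shows that $T^+(\xi')-x\cdot\xi'\le\Phi(x,w)\le f(x)+6$. Integrating along $z_t$ and using $F\le T^+$, we obtain the last inequality of (4.5). ∎

### 4.3 The optimal rate

We can now assemble the local approximations.

**Theorem 4.1.** *There is $m=m(d,s)$ with the following property. Let $v$ satisfy Hypothesis 2.1 and let $A>C$. Then there is $K$ such that, for every sufficiently large $n$, there exist polynomials $\phi_1,\dots,\phi_n$ of degree at most $m$ for which $v_n=\min_i\phi_i$ is $A$-semiconcave and*
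$$\|v_n-v\|_{C(\overline\Omega)}\le Kn^{-s/d}. \tag{4.9}$$
*Whenever $\phi_i$ is active at $x\in\overline\Omega$,*
$$\nabla^2\phi_i(x)<AI,\qquad\operatorname{dist}(j\phi_i(x),\Lambda)\le Kn^{-(s-1)/d},\qquad\operatorname{dist}(j\phi_i(x),\Gamma)\le Kn^{-1/d}. \tag{4.10}$$
*For all small $\varepsilon>0$, the $C^{1,1}$ function $\psi_{n,\varepsilon}(\phi_1,\dots,\phi_n)$ is also $A$-semiconcave and satisfies (4.9).*

*Proof.* Assume first (4.1), and let $\mathcal N$ be a maximal 1-separated subset of $\mathcal Z$. Take the union of the families of Lemma 4.4 over $z_0\in\mathcal N$. By Lemma 4.1 it has at most $KN^d$ members.

Let $x\in\mathcal X$. By part 1 of Lemma 4.4, $\tilde f(x):=\min_{z_0\in\mathcal N}f_{z_0}(x)\le f(x)+5$. By part 2, applied to a minimizing $z_0$, some polynomial is at most $\tilde f(x)$ at $x$. The same is then true of every active polynomial. Hence part 3 applies, and (4.5) holds for every polynomial which is active at $x$.

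Now let $F$ and $\mathcal Z$ be given by Proposition 2.1. Let $L\ge1$ bound $|\nabla^2F|$, $|\nabla^sF|$, and $|z|$ on $\mathcal Z$. For $h\in(0,1]$, the function $F(h\,\cdot)/(Lh^s)$ and the set $\mathcal Z/h$ satisfy (4.1) with $N=L/h$. Taking for $h$ a suitable constant multiple of $n^{-1/d}$, and allowing repetitions, we obtain $n$ polynomials $\mathcal P_i$. Set
$$\phi_i(x)=\tfrac A2|x|^2+Lh^s\,\mathcal P_i\big(x/(Lh^{s-1})\big).$$

Let $\phi_i$ be active at $x\in\overline\Omega$, and put $z=Ax-\nabla\phi_i(x)$. By (2.1) and (4.5), $\nabla^2\phi_i(x)<AI$ and
$$|\phi_i(x)-v(x)|+\big|F(z)-x\cdot z+\tfrac A2|x|^2-v(x)\big|\le Kh^s,$$
$$|\nabla F(z)-x|\le Kh^{s-1},\qquad\operatorname{dist}(z,\mathcal Z)\le4h .$$
For small $h$, the image of $z$ under (2.2) lies in $\Lambda$. It is within $Kh^{s-1}$ of $j\phi_i(x)$ and within $Kh$ of $\Gamma$. This proves (4.9) and (4.10). The remaining claims follow from Lemma 2.1. ∎

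The exponents $s/d$ and $(s-1)/d$ cannot be improved. This remains true if the degree may vary and the size is measured by $nm^d$, which is comparable to the number of coefficients.

**Proposition 4.1.** *Let $\epsilon_N>0$ with $\epsilon_N\to0$. There is $v\in C_c^s(\mathbb R^d)$ such that, for infinitely many $N$, every minimum $u$ of $n$ polynomials of degree at most $m$, with $m\ge1$ and $nm^d\le N$, satisfies*
$$\|u-v\|_{C(\overline\Omega)}\ge\epsilon_NN^{-s/d},\qquad\|\nabla u-\nabla v\|_{L^\infty(\Omega)}\ge\epsilon_NN^{-(s-1)/d}.$$

*Proof.* Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\min\varphi=-1$, and disjoint cubes $Q_j\subset\Omega$. Divide $Q_j$ into $k_j^d$ equal cubes of side $h_j$. On each of them let $v$ be a translate of $a_j\varphi(\cdot/h_j)$, where $a_j=2^{-j}h_j^s$. The resulting series converges in $C^s$. Put $N_j=k_j^d-1$, and choose $k_j\to\infty$ so large that
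$$\epsilon_{N_j}N_j^{-s/d}\le a_j/2,\qquad\epsilon_{N_j}N_j^{-(s-1)/d}\le a_j/(\sqrt d\,h_j).$$

Suppose that one of the asserted inequalities fails for $N=N_j$. Then in each small cube, $u$ is smaller at some interior point than anywhere on the boundary. The polynomial which is active at that point has the same property, since it dominates $u$.

This property persists under adding a small linear function. By Sard's theorem, we can choose that function so that all critical points become nondegenerate. By Bézout's theorem there are then at most $m^d$ critical points, so each polynomial serves at most $m^d$ cubes. Hence $nm^d\ge k_j^d>N_j$, a contradiction. ∎

**Remark 4.1.** In general the Hessians in Theorem 4.1 cannot be bounded on both sides uniformly in $n$. For $d\ge2$, the function $v=-|x|$ on the unit ball satisfies Hypothesis 2.1 for every $s$, with $\Lambda=\{(te,-t,-e):t\in\mathbb R,\ |e|=1\}$. By the classical lower bound for polytopes approximating a ball [12], a minimum of $n$ affine functions differs from $v$ by at least $c\varrho n^{-2/(d-1)}$ on $B(0,\varrho)$. If $|\nabla^2\phi_i|\le K$, linearization at the origin therefore bounds the error from below by $c\varrho n^{-2/(d-1)}-K\varrho^2$. Optimizing in $\varrho$ shows that it cannot decay faster than $n^{-4/(d-1)}$.

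### 4.4 The least number of functions

We now drop Hypothesis 2.1, leave the degree free, and ask how many functions are needed to keep all active jets near $\Gamma$. This property forces a uniformly small residual in every equation $H(x,v,\nabla v)=0$, with $H$ continuous, which $v$ solves almost everywhere. The proof adapts the familiar coloring of the faces of a complex by their dimension.

**Theorem 4.2.** *Let $v$ be Lipschitz and $C$-semiconcave on $\overline\Omega$, and let $A>C$ and $\delta>0$. There exist $d+1$ polynomials $\phi_k$, with $\nabla^2\phi_k<AI$ on $\overline\Omega$, such that*
$$\|\min_k\phi_k-v\|_{C(\overline\Omega)}\le\delta,\qquad\operatorname{dist}(j\phi_k(x),\Gamma)\le\delta\ \text{ whenever $\phi_k$ is active at }x\in\overline\Omega. \tag{4.11}$$
*For some concave $v$ on the unit ball and all small $\delta$, no $d$ functions of class $C^1$ satisfy (4.11).*

*Proof.* Fix $A'\in(C,A)$. For $\alpha=(y,r,p)\in\Gamma$ we have $q^{A'}_\alpha\ge v+\frac{A'-C}2|\cdot-y|^2$. Take the paraboloids $q^{A'}_\alpha$ for $\alpha$ in a fine finite net of $\Gamma$, and perturb their constant terms slightly. We obtain $q_1,\dots,q_n$, $n\ge d+1$, such that $u=\min_iq_i$ is within $\delta/3$ of $v$ and all active jets are within $\delta/3$ of $\Gamma$. The differences $q_i-q_l$ are affine, so for a generic perturbation no $d+2$ of the $q_i$ agree at a point.

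For $\mathcal I\subset\{1,\dots,n\}$ with $k$ elements, $1\le k\le d+1$, and least element $l$, set
$$q_{\mathcal I}=q_l+\kappa\sum_{i\in\mathcal I}(q_i-q_l)^2-\epsilon_k,\qquad\epsilon_k=\epsilon^{3^{d+1-k}} .$$
Here $\kappa>0$ is fixed so small that the constant Hessians of all $q_{\mathcal I}$ are less than $AI$, and $\epsilon>0$ is small. Then $u-\epsilon\le\min_{\mathcal I}q_{\mathcal I}\le u$.

Let $q_{\mathcal I}$ be active at $x$ within this new family. From $q_{\mathcal I}(x)\le u(x)$ we get $q_i(x)\le u(x)+K\sqrt{\epsilon_k}$ for all $i\in\mathcal I$. By compactness, for small $\epsilon$ the jet $jq_{\mathcal I}(x)$ is within $\delta/2$ of $\Gamma$.

Suppose that two different sets with $k$ elements are active at $x$. Their union contains a set $\mathcal J$ with $k+1$ elements, on which the same bound holds. For $k=d+1$ and small $\epsilon$, this contradicts the generic choice. For $k\le d$ it gives
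$$q_{\mathcal J}(x)\le u(x)+K\sqrt{\epsilon_k}-\epsilon_{k+1}<u(x)-\epsilon_k\le q_{\mathcal I}(x),$$
again a contradiction.

Hence $u_k=\min_{|\mathcal I|=k}q_{\mathcal I}$ coincides with a single quadratic near each point of $\overline\Omega$ where it is active among $u_1,\dots,u_{d+1}$. It is also semiconcave on $\mathbb R^d$ with a constant less than $A$. Its mollifications keep this constant. They converge uniformly on $\overline\Omega$, and in $C^1$ near the compact active set of $u_k$. Approximating fine mollifications in $C^2(\overline\Omega)$ by polynomials gives (4.11).

For the last claim, let $e_0,\dots,e_d$ be unit vectors with $e_i\cdot e_l=-1/d$ for $i\ne l$, and let $v(x)=\min_ie_i\cdot x$. Then $v(0)=0$, and $v\le-1/d$ on the unit sphere. Suppose that $d$ functions satisfy (4.11) with $\delta<1/(2d)$. Their minimum then has an interior maximum. Each gradient which is active there is within $\delta$ of some $e_i$, and some vector $e_l$ is not needed for this. All active functions therefore increase in the direction $-e_l$, which is impossible at a maximum. ∎

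## 5 Application to optimal control

Let $b:\mathbb R^d\to\mathbb R^d$ be globally Lipschitz, and let $\ell,g:\mathbb R^d\to\mathbb R$ be bounded below. Assume that all three are of class $C^s$, $s\ge3$. Let $B\in\mathbb R^{d\times k}$ be arbitrary, and let $\beta,T>0$. We consider $V(t,x)=\inf_{u\in L^2}J(t,x;u)$, where
$$J(t,x;u)=\int_t^T\Big(\ell(y)+\frac\beta2|u|^2\Big)dt'+g(y(T)),\qquad y'=b(y)+Bu,\quad y(t)=x .$$
The HJB equation is $\partial_tV+H(x,\nabla_xV)=0$, with $H(x,p)=\ell(x)+p\cdot b(x)-\frac1{2\beta}|B^\top p|^2$.

**Lemma 5.1.** *The function $V$ satisfies Hypothesis 2.1 on $(0,T)\times\Omega$, and every jet in $\Lambda$ satisfies the HJB equation. The function $V(0,\cdot)$ satisfies Hypothesis 2.1 on $\Omega$.*

*Proof.* Let $(y,p)(t;\xi)$ solve $y'=H_p$, $p'=-H_x$ with $y(T)=\xi$ and $p(T)=\nabla g(\xi)$. This solution is of class $C^{s-1}$ on its open domain $\mathcal O\subset\mathbb R\times\mathbb R^d$. Put $u_\xi=-B^\top p(\cdot;\xi)/\beta$ and $J_\xi(t,x)=J(t,x;u_\xi)$, using the same formula for $t>T$. Then $J_\xi(t,x)$ is jointly of class $C^{s-1}$, and in particular $C^2$.

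At $x=y(t;\xi)$, the adjoint equation gives $\nabla_xJ_\xi=p$ and $\partial_tJ_\xi=-H(y,p)$. It also shows that $u_\xi$ is a critical point of $J(t,x;\cdot)$, so that $\partial_\xi J_\xi=0$. Hence the $C^{s-1}$ map
$$\iota(t,\xi)=\big((t,y),\ J_\xi(t,y),\ (-H(y,p),p)\big),\qquad(y,p)=(y,p)(t;\xi),$$
satisfies $dr=-H\,dt+p\cdot dy$. It is an embedding, because the Hamiltonian flow recovers $\xi$ from $(t,y,p)$.

For $(t,x)\in[0,T]\times\overline\Omega$, an optimal control exists by the direct method. By the first-order conditions it equals some $u_\xi$. Comparison with $u=0$ and Gronwall's lemma bound the optimal states and costates uniformly. So the corresponding pairs $(t,\xi)$ lie in a compact set $\mathcal O_0\subset\mathcal O$. Let $\Lambda$ be the image under $\iota$ of an open neighborhood of $\mathcal O_0$ which is relatively compact in $\mathcal O$.

Since $V\le J_\xi$ for $t\le T$, Taylor's formula gives $V\le q_\alpha^{C_1}$ within a fixed distance of the base point of any $\alpha\in\Lambda$. As $V$ is bounded on $[0,T]\times\overline\Omega$, the inequality holds on this whole set after enlarging $C_1$. At each point, equality holds for some $\alpha\in\iota(\mathcal O_0)$ based at that point. Thus $V$ is Lipschitz and semiconcave, and $\Gamma\subset\iota(\mathcal O_0)\subset\Lambda$. The same argument with $t=0$ fixed applies to $V(0,\cdot)$. ∎

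Theorem 4.1 therefore gives the rate $n^{-s/d}$ for $V(0,\cdot)$, and this rate is optimal within the present class of problems. Indeed, the function $v$ of Proposition 4.1 equals $V(0,\cdot)$ for $b=0$, $\ell=0$, $B=I$, $\beta=1$, small $T$, and the $C^s$ terminal cost $g(y)=\max_x\big(v(x)-|x-y|^2/(2T)\big)$.

For feedback we use the approximation $V_n=\min_i\phi_i$ of $V$ on $[0,T]\times\overline\Omega$, with sampling as in [6]. Given a step $\tau$ with $T/\tau\in\mathbb N$, put $t_j=j\tau$ and $y_j=y(t_j)$. On $[t_j,t_{j+1})$ apply the constant control
$$u_j=-\beta^{-1}B^\top\nabla_x\phi_i(t_j,y_j),\qquad\text{where $\phi_i$ is any polynomial active at }(t_j,y_j). \tag{5.1}$$

**Corollary 5.1.** *Whenever $\phi_i$ is active at a point of $[0,T]\times\overline\Omega$, it satisfies there*
$$|\partial_t\phi_i+H(x,\nabla_x\phi_i)|\le Kn^{-(s-1)/(d+1)}. \tag{5.2}$$
*Let $\Omega_0$ be bounded and let $\Omega$ be a sufficiently large ball. For $n\ge n_0$, $\tau\le\tau_0$ and every $x_0\in\Omega_0$, the control (5.1) is well defined and*
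$$J(0,x_0;u)\le V(0,x_0)+K\big(n^{-(s-1)/(d+1)}+\tau\big).$$
*The constants $K$, $n_0$ and $\tau_0$ do not depend on $n$, $\tau$ or $x_0$.*

*Proof.* Estimate (5.2) follows from (4.10) and Lemma 5.1, because $H$ is locally Lipschitz.

Put $\delta=n^{-(s-1)/(d+1)}+\tau$. If $y_j\in\overline\Omega$, then $|u_j|\le K$ and $y_{j+1}-y_j=\tau(b(y_j)+Bu_j)+O(\tau^2)$. The gradient of an active polynomial is a supergradient of the $A$-semiconcave function $V_n$. So, if also $y_{j+1}\in\overline\Omega$, estimate (5.2) gives
$$V_n(t_{j+1},y_{j+1})+\int_{t_j}^{t_{j+1}}\Big(\ell(y)+\frac\beta2|u_j|^2\Big)dt\le V_n(t_j,y_j)+K\tau\delta. \tag{5.3}$$

Suppose that $y_0,\dots,y_j\in\overline\Omega$, and sum (5.3) up to $t_j$. The functions $\ell$ and $V$ are bounded below globally. Hence, for small $\delta$, we obtain a bound on $\int_0^{t_j}|u|^2$ which does not depend on $\Omega$. By Gronwall's lemma $|y_j|\le r_0$, with $r_0$ independent of $\Omega$. If $\overline\Omega\supset B(0,r_0+1)$ and $\tau$ is small, then $y_{j+1}\in\overline\Omega$. By induction, (5.3) holds for all $j$. Summing and using (4.9) at $t=0$ and $t=T$ completes the proof. ∎

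## 6 Conclusions

With polynomials of a fixed degree, the parametrization of [13] approximates value functions at exactly the order which the smoothness of the data allows. Shocks and conjugate points do not lower this order, and neither does the preservation of semiconcavity. The active polynomials solve the HJB equation approximately on the whole domain, including the singular set. The uniform semiconcavity constant makes the sampling error of the resulting feedback independent of $n$. If the degree is left free, the number of functions can be fixed at $d+1$ for every Lipschitz semiconcave target.

These are existence results. The degree $m(d,s)$ produced by the proof is large, and we have not tracked the dependence of the constants on $d$. Determining the least admissible degree, and finding an efficient algorithm which attains the rate, remain open.

## References

[1] F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 24:279–310, 2007.

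[2] G. Bareilles, J. Aspman, J. Nemecek, and J. Marecek. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544.

[3] P. Bernard. Semi-concave singularities and the Hamilton–Jacobi equation. arXiv:1406.0793.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42:1394–1407, 1997.

[7] J. Darbon, P. M. Dower, and T. Meng. Neural network architectures using min-plus algebra for solving certain high-dimensional optimal control problems and Hamilton–Jacobi PDEs. *Math. Control Signals Systems*, 35:1–44, 2023.

[8] R. A. DeVore and B. J. Lucier. High order regularity for conservation laws. *Indiana Univ. Math. J.*, 39:413–430, 1990.

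[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75:4673–4674, 1978.

[11] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *50th IEEE Conference on Decision and Control and European Control Conference*, 1054–1061, 2011.

[12] P. M. Gruber. *Convex and Discrete Geometry*. Springer, 2007.

[13] K. Kunisch and D. Vásquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.

[14] K. Kunisch and D. Vásquez-Varas. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. *J. Differ. Equ.*, 411:438–477, 2024.

[15] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

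[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[17] Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

[18] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3:90–113, 1987.

[19] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 159:177–184, 1993.

[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
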